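# A Short Proof of the Convergence Rate of Sliced Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xia (2008) showed that sliced regression (SR) estimates a central subspace of known dimension $d$ at the rate $\hbar^4+\log n/(n\hbar^{d})+n^{-1/2}$, where $\hbar$ is the final bandwidth. We give a short, self-contained proof for bounded predictors, under smoothness, rank, kernel and bandwidth conditions of the usual kind. It covers the whole algorithm, including the initial estimate, the shrinking bandwidths and the estimated trimming. No U-statistics are needed, and the initial estimate only has to be consistent. The proof also removes the logarithm, so the rule-of-thumb bandwidth gives $\sqrt n$-consistency for $d\le4$ rather than $d\le3$.

KEY WORDS: central subspace; conditional independence; local linear smoothing; minimum average variance estimation; sliced regression

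## 1. INTRODUCTION

Slicing the response has been a basic device of sufficient dimension reduction since Li (1991). Wang and Xia (2008) combined it with minimum average variance estimation (Xia et al., 2002, MAVE). Their method, sliced regression (SR), recovers the central subspace (Cook, 1998, CS) without the linearity condition. Their main theorem states that, if $B_0$ is an orthonormal basis of the CS and its dimension $d$ is known, then the SR estimate satisfies

$$|\hat B\hat B^\top-B_0B_0^\top|=O_p\{\hbar^4+\log n/(n\hbar^{d})+n^{-1/2}\}.\tag{1.1}$$

The bound is delicate because it is of smaller order than the errors of the local fits from which $\hat B$ is built. Moreover, the kernel weights, local slopes and trimming factors all depend on the current estimate, and hence on the entire sample. For a density-based version of MAVE, Xia (2007, Section 6) handles this by expanding the local fits uniformly in the directions and bounding the resulting multiple sums. That argument starts from an initial estimate with a prescribed rate. Yin and Li (2011) treat ensembles of MAVE estimators in the same manner. Both they and Wang and Xia (2008) defer this analysis to a separate supplement.

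We avoid the multiple sums by two observations. First, the estimation error in the SR score is a Lipschitz function of the directions, with a constant that tends to zero. The contraction of the algorithm absorbs such a term, so the score needs a sharp bound only at the nonrandom point $B_0$. Second, at $B_0$ the score is linear in the predictors, with coefficients that depend only on the responses and the true indices. Two conditional variance calculations then give (1.1), without the logarithm.

Several ingredients come from earlier work. The recursion in which a MAVE step halves the error is due to Xia (2006, 2007). Hristache et al. (2001) compared an adaptive estimate with an ideal one built from the true directions. The product form of the bias is familiar from Robinson (1988) and, in dimension reduction, from Ma and Zhu (2012). The conditioning device is the one Shah and Peters (2020) use for their generalised covariance measure. Xu et al. (2026) exploit a similar linearity for a single-index likelihood score under Gaussian design. Our contribution is to combine these ideas with the Lipschitz bound into a complete analysis of the SR iteration.

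Section 2 describes the algorithm, explains the argument and states the theorem. Section 3 discusses its scope. The proof is in the Appendix.

## 2. THE SLICED REGRESSION ESTIMATE

### 2.1. Model and Notations

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Assume that

$$Y\perp\!\!\!\perp X\mid U,\qquad U=B_0^\top X,\tag{2.1}$$

where $B_0\in\mathbb R^{p\times d}$, $B_0^\top B_0=I_d$, and $0<d<p$ is known. Let $z\in\{0,1\}^H$ collect the indicators of $H$ fixed slices of $Y$. Put $G(u)=E(z|U=u)$ and $\epsilon=z-G(U)$, so that $E(\epsilon|X)=0$. The gradient $\nabla G$ is a $d\times H$ matrix.

Write $|A|$ for the largest singular value of $A$, and $Q=I_p-B_0B_0^\top$. The error of an orthonormal $B\in\mathbb R^{p\times d}$ is the sine of its largest principal angle with $B_0$, namely

$$e(B)=|BB^\top-B_0B_0^\top|=|QB|.$$

For a function $L$ on $\mathbb R^q$, let $L_h(v)=h^{-q}L(v/h)$. The kernel is $K$, the trimming function is $\rho$, and $X_{ij}=X_i-X_j$.

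### 2.2. The Initial and Refined Estimates

The initial estimate is the outer product of gradients (OPG) estimate. Let $\hat b_j\in\mathbb R^{p\times H}$ be the slope in the least squares fit of $z_i$ on $(1,X_{ij})$ with weights $K_{h_0}(X_{ij})$. Then $B_{(1)}$ consists of the $d$ leading eigenvectors of

$$\hat\Sigma=n^{-1}\sum_j\rho\Big\{n^{-1}\sum_iK_{h_0}(X_{ij})\Big\}\hat b_j\hat b_j^\top .$$

Given an orthonormal $B$ and a bandwidth $h$, set $K_{ij}=K_h(B^\top X_{ij})$ and $\rho_j=\rho(n^{-1}\sum_iK_{ij})$. One refinement has three steps.

*Step 1.* For each $j$ with $\rho_j>0$, let $(\hat a_j,\hat D_j)\in\mathbb R^H\times\mathbb R^{d\times H}$ minimize $\sum_iK_{ij}|z_i-a-D^\top B^\top X_{ij}|^2$.

*Step 2.* Let $\Gamma\in\mathbb R^{p\times d}$ minimize $\sum_{i,j}\rho_jK_{ij}|z_i-\hat a_j-\hat D_j^\top\Gamma^\top X_{ij}|^2$.

*Step 3.* Return $B^+=\Gamma(\Gamma^\top\Gamma)^{-1/2}$.

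The iterate $B_{(t+1)}$ is obtained from $B_{(t)}$ with the bandwidth $h_{(t)}=\max(\varsigma^th_0,\hbar)$, where $\varsigma\in(0,1)$ is fixed. The SR estimate $\hat B$ is the limit of the iterates. This is the algorithm of Wang and Xia (2008, Sections 2.3 and 2.4), with the slices stacked into a vector.

### 2.3. The Motivation

Let $\mathcal B$ be a small closed ball around $B_0$ in $\mathbb R^{p\times d}$. For $\theta=(u,B)\in\Theta=\mathbb R^d\times\mathcal B$, define

$$s_i=(B^\top X_i-u)/h,\qquad \hat f(\theta)=(nh^d)^{-1}\sum_iK(s_i),\qquad \hat w=\rho(\hat f)\hat f.$$

Let $\hat E$ and $\widehat{\rm cov}$ denote the sample mean and covariance under the weights $\pi_i=K(s_i)/\sum_lK(s_l)$. The local linear residual of any variable $a$ is

$$\tilde a_i=a_i-\hat Ea-\widehat{\rm cov}(a,s)\,\widehat{\rm cov}(s,s)^{-1}(s_i-\hat Es).\tag{2.2}$$

This is an orthogonal projection, so $\hat E(a\tilde b^\top)=\hat E(\tilde ab^\top)=\hat E(\tilde a\tilde b^\top)$. The local slope and the local partial covariance are

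$$\begin{aligned}\hat D&=h^{-1}\widehat{\rm cov}(s,s)^{-1}\widehat{\rm cov}(s,z),\\ \hat R&=\hat E(X\tilde z^\top)=\widehat{\rm cov}(X,z)-\widehat{\rm cov}(X,s)\,\widehat{\rm cov}(s,s)^{-1}\widehat{\rm cov}(s,z).\end{aligned}\tag{2.3}$$

A subscript $j$ means evaluation at $\theta_j=(B^\top X_j,B)$, and a term with zero trimming weight is taken to be zero. With $\Gamma=B+\Delta$, the normal equation of Step 2 reads

$$\mathcal A\Delta=S(B),\tag{2.4}$$

where

$$\mathcal A\Delta=n^{-1}\sum_j\hat w_jV_j\Delta\hat D_j\hat D_j^\top,\qquad S(B)=n^{-1}\sum_j\hat w_j\hat R_j\hat D_j^\top,$$

and $V_j=\hat E_j\{(X-X_j)(X-X_j)^\top\}$. We call $S$ the score.

We shall find a fixed linear map $\mathcal J$ such that, near $B_0$,

$$\mathcal A=2\mathcal J+o_p(1),\qquad S(B)=S(B_0)-\mathcal J(B-B_0)+o_p(|B-B_0|).$$

The last remainder is proportional to $|B-B_0|$, so its rate is irrelevant. Each refinement therefore roughly halves the error and adds a multiple of $|S(B_0)|$. That single quantity determines the final rate.

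### 2.4. Theoretical Results

Let $f_B$ be the density of $B^\top X$. Put $m_\phi(\theta)=E(\phi|B^\top X=u)$ and $\mu(u)=E(X|U=u)$. Let $\Phi$ consist of the constant $1$ and the entries of $X$, $z$, $Xz^\top$ and $XX^\top$.

**(C1)** $X$ is bounded and has a bounded density $f$. In addition, one of the following holds.

- (a) $f$ has bounded second derivatives on $\mathbb R^p$.
- (b) $f_B(u)$ is continuous on $\Theta$. Where it is positive, $f_B(u)$ and $m_\phi$, $\phi\in\Phi$, are continuously differentiable in $\theta$, and $\mu$ has a locally Lipschitz gradient.

**(C2)** $G$ has bounded first and second derivatives on $\mathbb R^d$.

**(C3)** The matrix $E\{\nabla G(U)\nabla G(U)^\top 1_A\}$ is positive definite for $A=\{f(X)>\omega_0\}$ and for $A=\{f_{B_0}(U)>\omega_0\}$, where $\omega_0>0$ is the trimming level.

**(C4)** $K$ is a spherically symmetric density with compact support and a Lipschitz gradient. The function $\rho$ is Lipschitz, zero on $[0,\omega_0]$, and positive on $(\omega_0,\infty)$.

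**(C5)** The nonrandom bandwidths satisfy $h_0\to0$, $\hbar\to0$, $nh_0^{p+2}/\log n\to\infty$ and $n\hbar^{d+2}/\log n\to\infty$.

**Theorem 1.** *Assume (2.1) and (C1)–(C5). With probability tending to one, all the iterates are well defined. With $T_n=\lceil\log n/\log(1/\varsigma)\rceil+\lceil2\log n\rceil$,*

$$\sup_{t\ge T_n}|B_{(t)}B_{(t)}^\top-B_0B_0^\top|=O_p\{\hbar^4+\hbar^2(n\hbar^d)^{-1/2}+n^{-1/2}\}.\tag{2.5}$$

*In particular, this bound and (1.1) hold for every limit point $\hat B$ of the iterates. The same is true if OPG is replaced by any orthonormal initial estimate with $e(B_{(1)})=o_p(1)$.*

The bound (1.1) follows from (2.5) because $2\hbar^2(n\hbar^d)^{-1/2}\le\hbar^4+(n\hbar^d)^{-1}$. The recommended choices $h_0\propto n^{-1/(p+4)}$ and $\hbar\propto n^{-1/(d+4)}$ satisfy (C5). They give the rate $n^{-4/(d+4)}+n^{-1/2}$, which is of order $n^{-1/2}$ when $d\le4$.

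*Remark 2.1.* Wang and Xia (2008) list their conditions in a supplement that was not available to us, so we cannot compare them verbatim. Ours are modeled on those of Xia (2007) and of Yin and Li (2011, Section 6), who describe theirs as similar to Wang and Xia's. Yin and Li assume bounded support and a density with bounded second derivatives, as in (C1)(a). Both papers require four derivatives of the conditional law, whereas (C2) requires two. The initial and final bandwidths of both papers satisfy (C5).

*Remark 2.2.* Condition (C3) is the sliced counterpart of the rank condition of Xia (2007). By monotone convergence, it holds for all small $\omega_0$ whenever $E(\nabla G\nabla G^\top)$ is nonsingular. If $U$ has convex support, singularity means that $G$ depends on fewer than $d$ linear combinations of $U$, so that the slices miss part of the CS.

## 3. CONCLUDING REMARKS

The proof separates two tasks. Uniformity over the directions needs only first-order bounds, which come from Bernstein's inequality. The sharp rate is needed only at $B_0$, where conditional independence makes the estimated slopes and trimming factors behave like constants.

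Theorem 1 bounds all late iterates, so it neither assumes nor asserts that the sequence converges for a fixed sample. It also covers the usual stopping rule. If the algorithm stops at the final bandwidth when successive projections differ by at most $\tau$, then (A.8) below shows that at most $3\tau$ is added to the bound. Remark A.1 gives the changes needed for unbounded predictors under moment conditions. We do not treat the cross-validation choice of $d$, which is a separate theorem of Wang and Xia (2008).

## APPENDIX. PROOF OF THEOREM 1

Throughout, $O(\cdot)$ and $o(\cdot)$ denote nonrandom bounds that hold on an event of probability tending to one. They are uniform in $\theta$, in the sample indices, and in the $O(\log n)$ distinct bandwidths $h=h_{(t)}$. Inverses may be read as generalized inverses off that event. The letters $c$ and $C$ denote positive constants.

Under (C2), version (a) of (C1) implies version (b). To see this, let $B_\perp$ be an orthonormal complement of $B_0$, $T_B=(B,B_\perp)^\top$, and $\bar\phi(x)=E(\phi|X=x)$. Then

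$$F_\phi(\theta):=f_B(u)m_\phi(\theta)=|\det T_B|^{-1}\int(f\bar\phi)\{T_B^{-1}(u^\top,v^\top)^\top\}\,dv.$$

The function $f\bar\phi$ has compact support and a Lipschitz gradient. Hence $F_\phi$ has a Lipschitz gradient in $\theta$, and (b) follows from $m_\phi=F_\phi/F_1$. From now on we use only (b). Note that $f_B(u)$ is bounded and that the sets $\{\theta:f_B(u)\ge\omega\}$, $\omega>0$, are compact.

### A.1. Kernel Averages

The first lemma is standard.

**Lemma 1.** *Let $q=d$ and $B\in\mathcal B$, or let $q=p$ and $B=I_p$. Let $L$ be a compactly supported Lipschitz function on $\mathbb R^q$, and let $\phi=\phi(X,Y)$ be bounded. Put $\hat F(u,B)=n^{-1}\sum_iL_h(B^\top X_i-u)\phi_i$. If $h\le1$ and $\delta:=\{\log n/(nh^q)\}^{1/2}\le1$, then*

$$P\Big(\sup_{u,B}|\hat F-E\hat F|>C\delta\Big)\le C/n.$$

*Proof.* The summands and their variances are at most $Ch^{-q}$ in size. For fixed $(u,B)$ and $M\ge1$, Bernstein's inequality gives $P(|\hat F-E\hat F|>M\delta)\le2n^{-cM}$. Both $\hat F$ and $E\hat F$ vanish for $u$ outside a fixed ball, and have Lipschitz constant at most $Ch^{-q-1}\le Cn^2$. A union bound over a net of mesh $n^{-3}$, with $M$ large, finishes the proof. $\square$

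By (C5), $\delta=o(h)$ in every application below.

Put $\kappa=\int s_1^2K(s)\,ds$ and $\mathcal D=\{\theta:f_B(u)\ge\omega_0/2\}$. The population versions of $\hat w$, $\hat D$ and $\hat R$ are

$$w=\rho(f_B)f_B,\qquad D=\nabla_um_z,\qquad R={\rm cov}(X,z|B^\top X=u).$$

At $B=B_0$ we have $D=\nabla G$ and $R=0$.

**Lemma 2.** *On $\Theta$, $\hat f=f_B+o(1)$. On $\mathcal D$, for $\phi\in\Phi$,*

$$\hat E\phi=m_\phi+o(h),\quad \hat E(s\phi)=O(h),\quad \hat E(ss^\top)=\kappa I_d+o(1),\quad \hat D=D+o(1).\tag{A.1}$$

*Moreover, the function $N=\hat w(\hat R-R)\hat D^\top$ is $o(h)$ on $\Theta$ and has Lipschitz constant $o(1)$ there.*

*Proof.* Take $L$ to be an entry of $K(s)$, $sK(s)$ or $ss^\top K(s)$. Then

$$E\hat F(\theta)=\int L(s)F_\phi(u+hs,B)\,ds.$$

With $L=K$ and $\phi=1$, Lemma 1 and uniform continuity give the first claim.

Let $\partial$ denote the derivative in any coordinate of $\theta$. Up to sign, $h\,\partial\hat F$ is again a kernel average. Its kernel is a partial derivative of $L$, and its weight is $\phi$ or $\phi$ times a coordinate of $X$. Lemma 1 thus gives $\partial\hat F-\partial E\hat F=O(\delta/h)=o(1)$. Since $\partial F_\phi$ is uniformly continuous near $\mathcal D$, we obtain on $\mathcal D$

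$$\hat F=F_\phi\int L+h\,\nabla_uF_\phi^\top\int sL+o(h),\qquad \partial\hat F=\partial F_\phi\int L+o(1).$$

Each local mean in (A.1) is such an average divided by $\hat f$, and $\hat f\ge\omega_0/3$ on $\mathcal D$. By the symmetry of $K$, the first three relations in (A.1) follow, with $\hat E(s\phi)=\kappa h\nabla_uF_\phi/f_B+o(h)$. Hence $\widehat{\rm cov}(s,\phi)=\kappa h\nabla_um_\phi+o(h)$, which gives the fourth.

By the quotient rule, all these local means have derivatives $O(1)$, and $\partial\hat E\phi=\partial m_\phi+o(1)$. The last term of $\hat R$ in (2.3) contains two factors of order $h$. It is therefore $O(h^2)$, with derivative $O(h)$. Consequently, on $\mathcal D$,

$$\hat R-R=o(h),\qquad\partial(\hat R-R)=o(1),\qquad\hat D=O(1),\qquad\partial\hat D=O(1/h).$$

Also, $\hat w$ and its local Lipschitz constant are $O(1)$ there. By the product rule, $N$ is $o(h)$ with local Lipschitz constant $o(1)$ on $\{f_B>\omega_0/2\}$. On $\{f_B<3\omega_0/4\}$ it vanishes, because $\hat w$ does. These two relatively open sets cover the convex set $\Theta$, which proves the last claim. $\square$

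### A.2. The Score at the True Directions

**Lemma 3.** *For $h=\hbar$, $S(B_0)=O_p\{h^4+h^2(nh^d)^{-1/2}+n^{-1/2}\}$.*

*Proof.* Only indices $j$ with $\hat f_j>\omega_0$ contribute, and for these $\theta_j\in\mathcal D$. Write $\tilde a_{ij}$ for the residual (2.2) at $\theta_j$. By (A.1), the map $a\mapsto\tilde a$ is bounded in the maximum norm on the window $\{i:K_{ij}>0\}$. It also annihilates affine functions of $U_i$. Taylor's formula for $\mu$ and $G$ at $U_j$ therefore gives, on the window,

$$\tilde z_{ij}=O(1),\qquad\tilde\mu_{ij}=O(h^2),\qquad\tilde G_{ij}=O(h^2).$$

Let $\eta_i=X_i-\mu(U_i)$. Since $z=G+\epsilon$,

$$\hat R_j=\hat E_j(\eta\tilde z^\top)+\hat E_j(\tilde\mu\tilde G^\top)+\hat E_j(\tilde\mu\epsilon^\top).$$

Split $S(B_0)=S_1+S_2+S_3$ accordingly. The bounds above give $S_2=O(h^4)$.

For $S_1$, exchange the order of summation:

$$S_1=n^{-1}\sum_i\eta_i\gamma_i^\top,\qquad \gamma_i=n^{-1}\sum_j\rho_jK_{ij}\hat D_j\tilde z_{ij}=O(\hat f_i)=O(1).$$

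The $\gamma_i$ are functions of $\mathcal F=\{(U_l,Y_l):l\le n\}$. By (2.1), the $\eta_i$ are independent with mean zero given $\mathcal F$. Using the Frobenius norm as an upper bound,

$$E(|S_1|^2\mid\mathcal F)\le n^{-2}\sum_i|\gamma_i|^2E(|\eta_i|^2\mid U_i)=O_p(1/n).$$

The conditional Markov inequality gives $S_1=O_p(n^{-1/2})$.

For $S_3$, the bound $\hat w_j\hat D_j=O(1)$ gives

$$|S_3|\le Cn^{-1}\sum_{j:\hat f_j>\omega_0}\Big|\sum_i\pi_{ij}\tilde\mu_{ij}\epsilon_i^\top\Big|,$$

where the weights $\pi_{ij}=K_{ij}/(n\hat f_j)$ are at most $C/(nh^d)$ and sum to one over $i$. Now condition on $X_1,\dots,X_n$. This fixes $\hat f_j$, $\pi_{ij}$ and $\tilde\mu_{ij}$, while the $\epsilon_i$ are independent, bounded and centered. Each inner sum has conditional second moment at most $C\sum_i\pi_{ij}^2|\tilde\mu_{ij}|^2=O\{h^4/(nh^d)\}$. The right side thus has conditional mean $O\{h^2(nh^d)^{-1/2}\}$, and Markov's inequality finishes the proof. $\square$

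### A.3. One Refinement

**Lemma 4.** *Let $e_n\to0$. Uniformly over orthonormal $B$ with $e(B)\le e_n$, the update $B^+$ is well defined and*

$$e(B^+)\le\{1/2+o(1)\}\,e(B)+C|S(B_0)|,\qquad\text{where } S(B_0)=o(h).$$

*Proof.* Since $K$ is spherically symmetric, multiplying $B$ on the right by an orthogonal matrix does the same to $B^+$. We may thus assume that $A=B_0^\top B$ is symmetric and positive semidefinite. Writing $e=e(B)$, we then have $|B-B_0|^2=2|I_d-A|\le2|I_d-A^2|=2e^2$.

If $\psi(x,B)$ is bounded and continuous in $B$, then

$$n^{-1}\sum_j\psi(X_j,B)=E\psi(X,B_0)+o(1).\tag{A.2}$$

This follows from the law of large numbers, because $E\sup_{|B-B_0|\le2e_n}|\psi(X,B)-\psi(X,B_0)|\to0$ by dominated convergence. Every summand to which we apply (A.2) carries the continuous factor $w$, which vanishes unless $f_B>\omega_0$.

*The limiting map.* Let $W(\theta)={\rm cov}(X|B^\top X=u)$. With all functions evaluated at $(U,B_0)$, define

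$$\Lambda=E(w\nabla G\nabla G^\top),\qquad\mathcal J\Delta=E(wW\Delta\nabla G\nabla G^\top).$$

By (C3), $\Lambda$ is positive definite. Since $X$ has a density, the null space of $W(U,B_0)$ is almost surely the span of $B_0$. Hence $\mathcal J\Delta=\mathcal J(Q\Delta)$. If ${\rm tr}(\Delta^\top\mathcal J\Delta)=0$, then $wQ\Delta\nabla G=0$ almost surely, so $Q\Delta\Lambda=0$ and $Q\Delta=0$. It follows that

$$|Q\Delta|\le C|\mathcal J\Delta|\quad\text{for all }\Delta.\tag{A.3}$$

*The right side of (2.4).* Given $B^\top X=u$, we have $U=u+(B_0-B)^\top X$. Taylor's formula for $G$ yields

$$R(\theta)={\rm cov}\{X,G(U)|B^\top X=u\}=W(\theta)(B_0-B)\nabla G(u)+O(e^2).$$

By the definition of $N$,

$$S(B)=n^{-1}\sum_jN(B^\top X_j,B)+n^{-1}\sum_j\hat w_jR_j\hat D_j^\top.$$

At $B_0$ the second sum vanishes, so Lemma 2 gives $S(B_0)=o(h)$. At $B$, the Lipschitz bound in Lemma 2 shows that the first sum is $S(B_0)+o(e)$. Applying (A.1) and (A.2) to the second sum gives

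$$S(B)=S(B_0)-\mathcal J(B-B_0)+o(e).\tag{A.4}$$

*The left side of (2.4).* By (A.1), for $\theta_j\in\mathcal D$,

$$V_j=W(\theta_j)+\{X_j-m_X(\theta_j)\}\{X_j-m_X(\theta_j)\}^\top+o(1).$$

At $B_0$, the conditional mean of the second term given $U_j$ equals the first term. Thus (A.2) gives

$$\mathcal A\Delta=2\mathcal J\Delta+o(|\Delta|).\tag{A.5}$$

The map $\mathcal J$ does not control the part of $\Delta$ in the span of $B_0$, so we bound that part separately. Write $\Delta=B\alpha+\beta$ with $\beta=(I_p-BB^\top)\Delta$. By (A.1),

$$B^\top V_j=h\hat E_j\{s(X-X_j)^\top\}=O(h^2),\qquad B^\top V_jB=h^2\{\kappa I_d+o(1)\}.$$

Therefore $h^{-2}B^\top\mathcal A\Delta=\kappa\alpha\Lambda+o(|\alpha|)+O(|\beta|)$. If the left side is zero, then $|\alpha|\le C|\beta|$. Since $|\beta|\le|Q\Delta|+e|\Delta|$, we conclude that

$$B^\top\mathcal A\Delta=0\quad\text{implies}\quad|\Delta|\le C|Q\Delta|.\tag{A.6}$$

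*Solving (2.4).* If $\mathcal A\Delta=0$, then (A.6), (A.3) and (A.5) give $|\Delta|=o(|\Delta|)$, so $\Delta=0$. Hence (2.4) has a unique solution $\Delta$. Local residuals are orthogonal to $B^\top X$, so $B^\top S(B)=0$ and (A.6) applies to this solution.

By (A.4) and (A.5), $\mathcal J(2\Delta+B-B_0)=S(B_0)+o(e+|\Delta|)$. Since $QB_0=0$, (A.3) gives

$$|2Q\Delta+QB|\le C|S(B_0)|+o(e+|\Delta|).\tag{A.7}$$

Together with (A.6), this shows that $|\Delta|\le C\{e+|S(B_0)|\}=o(1)$. The smallest singular value of $\Gamma=B+\Delta$ is then at least $1-o(1)$. Finally, $2Q\Gamma=QB+(2Q\Delta+QB)$, so (A.7) yields

$$e(B^+)\le\{1+o(1)\}|Q\Gamma|\le\{1/2+o(1)\}e+C|S(B_0)|.\qquad\square$$

### A.4. The Initial Estimate

**Lemma 5.** *The OPG estimate satisfies $e(B_{(1)})=o_p(1)$.*

*Proof.* Here $h=h_0$, $s_i=(X_i-x)/h$ and $\xi=(1,s^\top)^\top$. By Lemma 1 with $q=p$, uniformly in $x$,

$$n^{-1}\sum_iK_h(X_i-x)\xi_i\xi_i^\top=\int\xi\xi^\top K(s)f(x+hs)\,ds+o(1),$$

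$$n^{-1}\sum_iK_h(X_i-x)\xi_i\epsilon_i^\top=o(h).$$

At an untrimmed point $x$, the measure $K(s)f(x+hs)\,ds$ has mass at least $\omega_0/2$. Its density and support are bounded, so it gives mass at most $C\tau$ to $\{s:|v^\top\xi|\le\tau\}$, uniformly over unit vectors $v$. For a small fixed $\tau$, the first matrix above therefore has all eigenvalues at least $\tau^2\omega_0/4-o(1)$.

On the window at $X_j$, we have $z_i=G(U_j)+h\{B_0\nabla G(U_j)\}^\top s_i+O(h^2)+\epsilon_i$. Hence $\hat b_j=B_0\nabla G(U_j)+o(1)$ at all untrimmed points.

The density estimate inside $\rho$ is $(K_h*f)(X_j)+o(1)$, and

$$E|(K_h*f-f)(X)|\le\|f\|_\infty\|K_h*f-f\|_1\to0.$$

Since $\rho$ is Lipschitz, the law of large numbers gives

$$\hat\Sigma=B_0\,E[\rho\{f(X)\}\nabla G(U)\nabla G(U)^\top]\,B_0^\top+o_p(1).$$

By (C3) the limit has rank $d$, so the projection on the $d$ leading eigenvectors of $\hat\Sigma$ converges in probability to $B_0B_0^\top$. $\square$

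### A.5. Completion of the Proof

By Lemma 5, or by assumption for another initial estimate, there is a sequence $e_n\to0$ with $e_n\ge\max(h_0,\hbar)$ and $P\{e(B_{(1)})\le e_n\}\to1$. Write $S_h$ for the score at bandwidth $h$. By Lemma 4, with probability tending to one,

$$e(B_{(t+1)})\le\tfrac34e(B_{(t)})+C|S_{h_{(t)}}(B_0)|\tag{A.8}$$

for every $t$ with $e(B_{(t)})\le e_n$. The last term is $o(h_{(t)})$, and so is at most $e_n/4$. By induction, all iterates are well defined, have error at most $e_n$, and satisfy (A.8).

For large $n$ and $t\ge t_0=\lceil\log n/\log(1/\varsigma)\rceil$, we have $h_{(t)}=\hbar$. Iterating (A.8) from $t_0$ gives

$$e(B_{(t)})\le(3/4)^{t-t_0}+4C|S_\hbar(B_0)|.$$

For $t\ge T_n$ the first term is at most $n^{-1/2}$, and Lemma 3 bounds the second. This proves (2.5). $\square$

*Remark A.1.* Boundedness of $X$ can be dropped from (C1), in version (b), if the following hold:

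- $f_B(u)$ is uniformly continuous on $\Theta$;
- $E(|X|^4\mid B^\top X=u)$ is locally bounded in $\theta$ where $f_B(u)>0$;
- $E|X|^r<\infty$ and $n^{1-2/r}\hbar^{d+1}/\log n\to\infty$ for some $r\ge4$.

This admits normal predictors. The sets $\{f_B\ge\omega\}$ remain compact by uniform continuity and tightness, and $\max_i|X_i|\le n^{1/r}$ with probability tending to one. On that event every kernel average vanishes for $|u|>n$. So Lemma 1 is needed only for $|u|\le n$, where a net of polynomial size still suffices.

Unbounded weights are needed only on $\mathcal D$. They are at most $C(1+|X|^2)$, because the derivative of $\hat E(XX^\top)$ is never used. Truncating them at $|X|\le n^{1/r}$ changes $E\hat F$ by $O(n^{2/r-1}h^{-d})$. Bernstein's inequality then gives the deviation $O(\delta+n^{2/r}\delta^2)=o(h)$, which is all that Lemma 2 uses.

In Lemma 4, the conditional moment bound controls the Taylor remainder of $R$ on $\mathcal D$. The bounds on the summands acquire the factor $1+|X_j|^2$, which is integrable and has a bounded average. The proofs of Lemmas 3 and 5 are unchanged.
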